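# Least Favorable Losses for Noise-Tolerant Learning: The Exact Excess Risk of a Bounded Variation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise moves the minimizer of a training loss, and a robust loss should limit the resulting damage. Wang et al. (2026) bounded this damage by the *variation ratio*, the ratio of the largest slope of the loss to the smallest. We replace their upper bounds with exact worst-case values. For symmetric noise, we give a closed formula for every variation ratio, admissible noise rate and number of classes. For asymmetric and instance-dependent noise, we prove that a loss with two slopes is *least favorable*, and we determine the worst-case excess risk for every noise distribution. Clean labels need not dominate, and for convex losses the model need not fit the clean data. Finally, for three or more classes under symmetric noise, we determine the worst-case excess risk of each individual continuous loss up to absolute constants.

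## 1 Introduction

Large classification datasets contain wrong labels, and an inexpensive defense is to change the loss function. Two conditions guide the choice. The symmetric condition asks that the loss, summed over all labels, be constant (Ghosh, Kumar, and Sastry 2017). The asymmetric condition asks that a weighted sum of losses be minimized by predicting the heaviest label (Zhou et al. 2021).

Wang et al. (2026) related both conditions to the variation ratio $v$. They proved excess risk bounds proportional to $v-1$, and they derived the asymmetric condition when $v$ is below a threshold set by the noise. These results come without lower bounds, and they leave a wide gap for non-symmetric noise. There the bound assumes a perfect classifier in the model and a dominant clean label at every instance. It is at least $2(v-1)$ even without noise, so it gives no information once $v\ge2$.

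In this work, we compute what a bounded variation ratio guarantees. Our contributions are as follows:

- We find the exact worst-case excess risk under symmetric noise (Theorem 1).
- We find it for every asymmetric or instance-dependent noise distribution, under weaker assumptions than the earlier bound (Theorem 2). An explicit consequence is strictly smaller than that bound for every $v>1$ (Corollary 1).
- We give the exact cost of crossing the asymmetric threshold (Theorem 3), and a two-sided bound for each fixed loss, including continuous losses of infinite variation ratio (Theorem 4).

## 2 Preliminary

**Supervised Classification.** There are $K\ge2$ classes, and we put $m=K-1$. A pair $(\mathbf x,y)$ has law $\mathcal D$. A classifier is a measurable map into the closed probability simplex $\mathcal U$, whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. We study losses $L(\mathbf u,k)=\ell(u_k)$ with $\ell$ nonincreasing, shifted so that $\ell(1)=0$. We write
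$$\phi(t)=\ell(0)-\ell(t).$$
The clean risk is $\mathcal R(f)=\mathbb E\,\ell(f(\mathbf x)_y)$.

**Learning with Noisy Labels.** The label $y$ is replaced by $k\ne y$ with probability $\eta_{\mathbf x,k}$. Let $w_1\ge\dots\ge w_m$ be these probabilities in decreasing order, with ties broken by label index, and let $w_0=1-\sum_{k\ge1}w_k$. The $w_k$ are functions of $(\mathbf x,y)$. The noisy risk is
$$\mathcal R^\eta(f)=\mathbb E\Big[w_0\,\ell(f(\mathbf x)_y)+\sum_{k\ne y}\eta_{\mathbf x,k}\,\ell(f(\mathbf x)_k)\Big].$$
*Symmetric noise* of rate $\eta$ has $w_1=\dots=w_m=\eta/m$. *Pair-flip noise* has $w_1=\eta$ and $w_k=0$ for $k\ge2$.

Let $f^*$ and $f^*_\eta$ be any minimizers of $\mathcal R$ and $\mathcal R^\eta$ over a class $\mathcal F$; we assume that they exist. The *excess risk* is $\mathcal R(f^*_\eta)-\mathcal R(f^*)$. The problem is *realizable* if $\mathcal R(f^*)=0$.

## 3 Least Favorable Losses

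This section states and discusses the results. All proofs are in Appendix B.

### 3.1 Definitions

The variation ratio is $v(L)=\sup|\ell'|/\inf|\ell'|$. Following Wang et al. (2026), we scale the loss so that $\inf|\ell'|=1$. Every loss with $v(L)\le v$ then lies in the following class.

**Definition 1 (Variation-Bounded Class).** For $v>1$, the class $\mathcal L_v$ consists of all $\ell$ with $\ell(1)=0$ and
$$t'-t\le\ell(t)-\ell(t')\le v(t'-t)\qquad(0\le t\le t'\le1).$$

On this scale, Theorem 1 of Wang et al. states that, for symmetric noise with $0<\eta<1-1/K$,
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\frac{v-1}{\kappa-1},\qquad \kappa=\frac{m(1-\eta)}{\eta}.\tag{1}$$
Their Theorem 2 states that, for realizable problems with $a=\inf(w_0-w_1)>0$ and $c=\mathbb Ew_0$,
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\Big(\frac ca+1\Big)(v-1).\tag{2}$$

**Definition 2 (Two-Slope Loss).** For $s\in[0,1]$, let $M_s=1+(v-1)s$ and
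$$\ell_s(t)=\max\{1-t,\;M_s-vt\},\qquad \phi_s(t)=M_s-\ell_s(t)=t+(v-1)\min\{t,s\}.$$

This loss is convex, with slope $-v$ before $s$ and slope $-1$ after $s$. Our closed formulas use the following function of $v,\kappa>1$ and $z\ge1$:
$$\Gamma(v,\kappa,z)=\min\left\{\frac z{z+1}\cdot\frac{v-1}{\kappa-1},\;\;\Big(\frac{\kappa-1}{v-1}+\frac{\kappa}{zv}\Big)^{-1},\;\;\frac v\kappa\right\}.\tag{3}$$
Note that $\frac{\kappa-1}{v-1}\ge\frac\kappa v$ exactly when $v\le\kappa$. Hence the first term is the minimum when $v\le\kappa$, and it can be omitted when $v\ge\kappa$.

### 3.2 Symmetric Condition

The bounds (1) and (2) rest on the fact that $\sum_k\ell(u_k)$ varies by at most $v-1$. We sharpen this fact and couple it to the gain available on the wrong labels.

**Lemma 1.** *Let $\ell\in\mathcal L_v$, $\mathbf u,\mathbf u'\in\mathcal U$ and $y\in[K]$. Put*
$$X=\ell(u_y)-\ell(u'_y),\qquad Y=\sum_{k\ne y}\big(\ell(u'_k)-\ell(u_k)\big),\qquad r=\min\{\max_ku_k,\;\max_ku'_k\}.$$
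*Then $r\ge1/K$, and*
$$Y-X\le(v-1)(1-r),\qquad Y\le vmr,\qquad Y\le v.$$

These three inequalities determine the worst case for symmetric noise.

**Theorem 1 (Exact Excess Risk under Symmetric Noise).** *Let $0<\eta<1-1/K$ and let $\kappa$ be as in (1). For every $\ell\in\mathcal L_v$, every $\mathcal D$ and every $\mathcal F$,*
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\Gamma(v,\kappa,K-1).$$
*For every $(v,\eta,K)$, equality is attained by a two-slope loss and a class of two classifiers.*

When $v\le\kappa$, Theorem 1 improves (1) by the factor $1-1/K$, and no further improvement is possible. At high noise the behavior is different. As $\eta\to1-1/K$, the bound (1) diverges, whereas $\Gamma\le v/\kappa$.

We turn to general noise. For a vector $w$ and $\rho\in[0,1]$, define
$$G_s(\rho)=\max\Big\{\sum_{k=1}^mw_k\phi_s(t_k):\;t_k\ge0,\;\sum_{k=1}^mt_k=\rho\Big\}.$$
This is a fractional knapsack problem. Label $k$ pays at rate $vw_k$ for its first $s$ units of mass and at rate $w_k$ afterwards. Greedy filling gives $G_0(\rho)=w_1\rho$ and, for $s>0$,
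$$G_s(\rho)=\int_0^\rho\max\{w_1,\;vw_{\lceil t/s\rceil}\}\,dt,\tag{4}$$
where $w_k=0$ for $k>m$. For $0\le d\le M_s$, put
$$H_s(d)=G_s\Big(\min\Big\{d,\;1-\frac{M_s-d}v\Big\}\Big).$$

**Lemma 2 (Least Favorable Loss).** *Let $\ell\in\mathcal L_v$ and choose $s$ with $M_s=\ell(0)$. For every noise vector and every $\mathbf u\in\mathcal U$,*
$$\sum_{k\ne y}\eta_{\mathbf x,k}\,\phi(u_k)\le H_s(\ell(u_y)).$$
*If $\ell=\ell_s$, then for each $d\in[0,M_s]$ equality holds at some $\mathbf u$ with $\ell_s(u_y)=d$. Moreover, $H_s(d)$ is jointly concave in $(s,d)$ and $v$-Lipschitz in $d$.*

The parameter $s$ does not depend on the noise vector. A single two-slope loss therefore dominates $\ell$ at all instances at once, which is what permits an exact answer for instance-dependent noise. For $\epsilon\ge0$, define
$$\Lambda(\epsilon)=\sup_{s\in[0,1]}\inf_{\lambda,\mu\ge0}\Big\{\mu\epsilon+\mathbb E\max_{0\le d\le M_s}\big[(1-\lambda w_0)d+\lambda H_s(d)\big]+M_s\,\mathbb E\big(\lambda(w_0-w_m)-1-\mu\big)_+\Big\}.\tag{5}$$
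This depends only on $v$, $\epsilon$ and the law of $w$. When $\epsilon=0$, the first and last terms drop out.

**Theorem 2 (Exact Excess Risk under Asymmetric and Instance-Dependent Noise).** *Fix any $\mathcal D$, any label noise and any $\epsilon\ge0$.*

1. *Let $\ell\in\mathcal L_v$ and $\mathcal R(f^*)\le\epsilon$. Assume at least one of the following: (a) $\epsilon=0$; (b) $\ell$ is convex; (c) $w_m=0$ almost surely. Then*
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\Lambda(\epsilon).$$
2. *Assume that $y$ is a function of $\mathbf x$. If $\epsilon>0$, assume also that the law of $\mathbf x$ has no atoms. Then $\Lambda(\epsilon)$ equals the supremum of the excess risk over two-slope losses and classes of at most two classifiers with $\mathcal R(f^*)\le\epsilon$.*

Case (a) contains the whole setting of (2), and it allows a wrong label to be the most likely one. Case (b) also removes realizability. It includes the three losses VCE, VEL and VSL of Wang et al., all of which are convex.

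If none of (a)–(c) holds, the upper bound remains valid with $w_m/v$ in place of $w_m$ in the last term of (5). We do not claim that this variant is exact.

The next bound is easier to evaluate and needs none of (a)–(c).

**Corollary 1.** *Let $\ell\in\mathcal L_v$ and $a=\inf(w_0-w_1)>0$. For every $\mathcal F$ and every $0<\theta\le a$,*
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\frac{K-1}K\,\mathbb E\Big(1-\frac{w_0-vw_1}\theta\Big)_++\Big(\frac1\theta-1\Big)\mathcal R(f^*).\tag{6}$$
*In particular, under the assumptions of (2),*
$$\mathcal R(f^*_\eta)-\mathcal R(f^*)\le\frac{K-1}K\Big(\frac ca-1\Big)(v-1).\tag{7}$$

The bound (7) is strictly smaller than (2) and vanishes with the noise. The expectation in (6) charges only the instances with $w_0-vw_1<\theta$.

### 3.3 Asymmetric Condition

The threshold $v=w_0/w_1$ is known from Zhou et al. (2021) and Wang et al. (2026). We determine the excess risk at and beyond it. For real $z\in[1,m]$, let
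$$\beta_k(z)=\min\{1,(z-k+1)_+\},\qquad W(z)=\sum_{k=1}^m\beta_k(z)w_k,\qquad \kappa_z=\frac{zw_0}{W(z)}.$$
Thus $W$ interpolates the sums of the largest flip probabilities.

**Theorem 3 (Cost of Violating the Asymmetric Condition).** *Let $y$ be a function of $\mathbf x$, so that $\Lambda(0)$ is the worst realizable excess risk over $\mathcal L_v$.*

1. *$\Lambda(0)=0$ if and only if $w_0>vw_1$ almost surely. In general, $\Lambda(0)\ge\frac12\Pr(w_0\le vw_1)$.*
2. *Suppose that the sorted vector $w$ is constant, with $w_0>w_1>0$ and $v\ge w_0/w_1$. Then*
$$\Lambda(0)=\max\{\Gamma(v,\kappa_z,z):\;1\le z\le m,\;\kappa_z\le v\}.$$

For pair-flip noise with $0<\eta<1/2$, put $\kappa=(1-\eta)/\eta$. Then $\kappa_z=z\kappa$. The middle term of (3) is largest at $z=1$, where it equals $\Gamma$ when $v\ge\kappa$. Therefore
$$\Lambda(0)=\begin{cases}0,&v<\kappa,\\[2pt]\Big(\dfrac{\kappa-1}{v-1}+\dfrac\kappa v\Big)^{-1},&v\ge\kappa.\end{cases}\tag{8}$$
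The worst case jumps from $0$ to $1/2$ at the threshold. At $v=\kappa$, the clean vertex still minimizes the weighted loss, but it need not be the only minimizer. The condition $v(L)\le w_t/w_i$ in Theorem 3 of Wang et al. must therefore be strict if it is to exclude other minimizers for every loss.

### 3.4 More Analyses

**Smooth Losses and Unique Minimizers.** The extremal examples use a kink in the loss and may use a tie in the noisy risk. Neither is essential.

**Proposition 1.** *In part 2 of Theorem 2, suppose that $\epsilon>0$ or $\Pr(w_0<vw_1)>0$. Then $\Lambda(\epsilon)$ is approached by smooth convex losses with $\inf|\ell'|=1$ and $v(L)=v$, on classes where both minimizers are unique. The same holds for the value in Theorem 1.*

**Individual Losses.** The preceding results are exact for the class $\mathcal L_v$, but a particular loss can do much better. For a continuous $\ell$, let
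$$h(t)=\ell(t)-(1-t)\ell(0)$$
be its deviation from its chord, and put
$$\omega_K(\ell)=\max_{0\le t\le1}\frac{h(t)}{\max\{t,1/K\}}-\min_{0\le t\le1}\frac{h(t)}{\max\{t,1/K\}}.$$

**Theorem 4 (Two-Sided Bound for Each Loss).** *Let $K\ge3$, and let $\ell:[0,1]\to\mathbb R$ be continuous and nonincreasing with $\ell(0)>\ell(1)=0$. Under the noise of Theorem 1, let $\mathcal E(\ell)$ be the supremum of the excess risk over $\mathcal D$ and $\mathcal F$. Then*
$$\frac19\min\Big\{\ell(0),\frac{\omega_K(\ell)}{\kappa-1}\Big\}\le\mathcal E(\ell)\le2\min\Big\{\ell(0),\frac{\omega_K(\ell)}{\kappa-1}\Big\}.$$

For $\ell\in\mathcal L_v$, the quotient $h(t)/t$ lies in $[\ell(0)-v,\ell(0)-1]$. This interval contains $0$, so $\omega_K(\ell)\le v-1$.

There is no reverse inequality. The loss $\ell_s$ has variation ratio $v$ for every $0<s<1$, while $\omega_K(\ell_s)\le K(v-1)s$. A loss with a larger variation ratio can thus be more robust, even on the normalized scale. Theorem 4 also covers generalized cross entropy, whose variation ratio is infinite.

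## 4 Numerical Comparison

The table evaluates the formulas above; no models are trained. The ratios $1.25$, $3.5$ and $5$ are those of VCE and VEL components in the CIFAR experiments of Wang et al. The pair-flip rows are realizable.

| Noise | $v$ | Bound (1) or (2) | Exact worst case |
|---|---|---|---|
| Symmetric, $K=10$, $\eta=0.8$ | $1.25$ | $0.2$ | $0.18$ |
| Symmetric, $K=10$, $\eta=0.8$ | $3.5$ | $2$ | $14/9\approx1.56$ |
| Pair flip, $\eta=0.4$ | $3.5$ | $10$ | $35/22\approx1.59$ |
| Pair flip, $\eta=0.2$ | $5$ | $28/3\approx9.33$ | $20/31\approx0.65$ |

The gap is larger when the noise is concentrated. Consider a realizable binary problem with $v=3.5$. Let one percent of the instances have flip probability $0.4$, and let the rest be clean. Then (2) gives $14.95$, while (6) with $\theta=0.2$ gives $0.025$.

## 5 Conclusion

We determined the exact worst-case excess risk of variation-bounded losses in both settings studied by Wang et al. Two-slope losses are least favorable in each. For convex losses, the exact answer extends to arbitrary noise and arbitrary approximation error. We leave open the exact value when the loss is nonconvex, the problem is not realizable, and the noise is non-symmetric with $\Pr(w_m>0)>0$. All results concern minimizers of the population risk.

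## References

- Bylander, T. 1994. Learning linear threshold functions in the presence of classification noise. *COLT*.
- Diakonikolas, I.; Gouleakis, T.; and Tzamos, C. 2019. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- Ghosh, A.; Kumar, H.; and Sastry, P. S. 2017. Robust loss functions under label noise for deep neural networks. *AAAI*.
- Ghosh, A.; Manwani, N.; and Sastry, P. S. 2015. Making risk minimization tolerant to label noise. *Neurocomputing* 160.
- Hu, P.; and Ma, J. 2026. Robust losses from univariate base functions for noisy-label learning. arXiv:2607.16768.
- Jana, S.; and Ghosh, A. 2026. rSDNet: Unified robust neural learning against label noise and adversarial attacks. arXiv:2603.17628.
- Mafusalov, A.; and Uryasev, S. 2018. Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization* 28.
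- Maksa, Gy. 1994. On the stability of a sum form equation. *Results in Mathematics* 26.
- Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.
- Wang, J.; Liu, X.; Zhou, X.; Hu, G.; Zhai, D.; Jiang, J.; and Ji, X. 2025. Joint asymmetric loss for learning with noisy labels. *ICCV*. arXiv:2507.17692.
- Wang, J.; Zhou, X.; Liu, X.; Hu, G.; Zhai, D.; Jiang, J.; and Li, H. 2026. Variation-bounded loss for noise-tolerant learning. *AAAI*. arXiv:2511.12143.
- Wei, H.; et al. 2023. Mitigating memorization of noisy labels by clipping the model prediction. *ICML*.
- Zhang, Z.; and Sabuncu, M. 2018. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*.
- Zhou, X.; Liu, X.; Jiang, J.; Gao, X.; and Ji, X. 2021. Asymmetric loss functions for learning with noisy labels. *ICML*. arXiv:2106.03110.
- Zhu, Y.; Zhang, J.; Gangrade, A.; and Scott, C. 2024. Label noise: Ignorance is bliss. arXiv:2411.00079.

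# Appendix

## A Related Work

Ghosh, Manwani, and Sastry (2015) and Ghosh, Kumar, and Sastry (2017) proved noise tolerance for symmetric losses. The identity (13) below comes from this line of work, and the 2015 paper also treats symmetric losses with a small nonzero optimal risk. Zhang and Sabuncu (2018) bounded the excess risk by the range of the summed loss. Bounds of this type were later obtained for logit clipping (Wei et al. 2023) and divergence-based losses (Jana and Ghosh 2026). Wang et al. (2026), the closest work to ours, obtained them in terms of the variation ratio. Zhu et al. (2024) prove minimax lower bounds on the classification error of arbitrary learners, which is a different question from the bias of a given loss.

Zhou et al. (2021) gave a sufficient condition and a necessary condition for asymmetry, and showed that they agree for several families. Wang et al. (2025) and Hu and Ma (2026) give conditions for further families. These conditions identify when noise causes no excess risk. Theorems 2 and 3 measure the excess risk when the variation-ratio condition fails.

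Three ingredients have precedents elsewhere. The two-slope loss is a shifted and scaled leaky ReLU, a shape used for learning noisy halfspaces (Bylander 1994; Diakonikolas, Gouleakis, and Tzamos 2019). The expectation in (6) has the form used to compute a buffered probability of exceedance (Mafusalov and Uryasev 2018). Maksa (1994) proved that, for $K\ge3$, a function whose coordinate sum is nearly constant on the simplex is uniformly close to an additive function plus a constant. The proof of Theorem 4 uses a weighted form of this stability principle, which we prove directly.

## B Proofs

We compare noisy risks through
$$N(f)=\mathcal R^\eta(f)-\ell(0)\,\mathbb E(1-w_0)=\mathbb E\Big[w_0\,\ell(f(\mathbf x)_y)-\sum_{k\ne y}\eta_{\mathbf x,k}\,\phi(f(\mathbf x)_k)\Big].$$
The perfect prediction $\mathbf e_y$ has $N=0$. For $\ell\in\mathcal L_v$ we have $t\le\phi(t)\le vt$ and $1-t\le\ell(t)\le v(1-t)$. Hence
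$$\frac{\ell(u_y)}v\le\sum_{k\ne y}\phi(u_k)\le v(1-u_y)\le v\,\ell(u_y).\tag{9}$$

### Proof of Lemma 1

Every probability vector has a coordinate of size at least $1/K$, so $r\ge1/K$. Both $\mathbf u$ and $\mathbf u'$ have a coordinate of size at least $r$. In each vector, separate the first $r$ units of this coordinate and apply the slope bounds to the remaining mass. This gives
$$\sum_k\phi(u_k)\le\phi(r)+v(1-r),\qquad\sum_k\phi(u'_k)\ge\phi(r)+(1-r).$$
The difference of the two sums is $Y-X$, which proves the first inequality.

Next, $Y\le\sum_{k\ne y}\phi(u_k)\le v\sum_{k\ne y}u_k$. This proves $Y\le v$. It also proves $Y\le vmr$ if $u_k\le r$ for all $k\ne y$.

Otherwise $u_j>r$ for some $j\ne y$. Then $r=\max_ku'_k$, so $u_j>u'_j$, and
$$Y\le\phi(u_j)-\phi(u'_j)+\sum_{k\ne j,y}\phi(u_k)\le v(1-u'_j)=v\sum_{k\ne j}u'_k\le vmr.\qquad\square$$

The equality cases of Theorems 1 and 3 use the following construction.

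**Lemma 3.** *Let $1<\kappa\le v$ and $1\le z\le m$. Put $D=\Gamma(v,\kappa,z)$ and $b=\kappa D/z$. There are $s\in[0,1]$ and a probability vector $(t_0,\dots,t_m)$ with $\ell_s(t_0)=D$ and $\phi_s(t_k)\ge b\beta_k(z)$ for all $k\ge1$.*

*Proof.* Let $B=\kappa D$. The last two terms of (3) give
$$B\le v,\qquad B-D\le(v-1)(1-b/v).\tag{10}$$
In particular $b,D\le v$. We may therefore choose $s\in[0,1]$ with
$$M_s=\max\{D,\;1+(v-1)b/v\}.$$
Then $s\ge b/v$. For $k\ge1$, set $t_k=b\beta_k(z)/v$. These numbers are at most $s$, so $\phi_s(t_k)=b\beta_k(z)$. Their sum is $B/v$.

Set $t_0=\max\{1-D,(M_s-D)/v\}$, so that $t_0\ge0$ and $\ell_s(t_0)=D$. Since $\kappa\le v$, we have $1-D+B/v\le1$. For either value of $M_s$, (10) gives $(M_s-D+B)/v\le1$. Thus $\sum_{k\ge0}t_k\le1$. Add any remaining mass to $t_1$. $\square$

### Proof of Theorem 1

*Upper bound.* Apply Lemma 1 with $\mathbf u=f^*_\eta(\mathbf x)$ and $\mathbf u'=f^*(\mathbf x)$. The excess risk is $D=\mathbb EX$. The inequality $\mathcal R^\eta(f^*_\eta)\le\mathcal R^\eta(f^*)$ says that $\mathbb EY\ge\kappa D$. With $\bar r=\mathbb Er\ge1/K$, we obtain
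$$\frac{\kappa-1}{v-1}D\le1-\bar r,\qquad\frac\kappa{mv}D\le\bar r,\qquad\frac\kappa vD\le1.$$
The first inequality gives the first term of (3). The sum of the first two gives the second term, and the last gives the third.

*Equality.* Take $\mathbf x$ uniform on $[0,1]$ and $y$ constant.

Suppose that $v\ge\kappa$. Apply Lemma 3 with $z=m$. Let $f$ give mass $t_0$ to $y$ and masses $t_1,\dots,t_m$ to the other labels. Then $\mathcal R(f)=\Gamma$ and $N(f)\le(1-\eta)\Gamma-\eta b=0$. So $f$ is a noisy minimizer in $\{f,\mathbf e_y\}$, and its excess risk is $\Gamma$.

Suppose that $v<\kappa$. Then $\Gamma=\frac mK\cdot\frac{v-1}{\kappa-1}<\frac mK$. Use $\ell_s$ with $s=1/K$. Let $f$ always predict the uniform vector, so that $\mathcal R(f)=m/K$. Let $f'$ predict a wrong vertex on a set of probability $(m/K-\Gamma)/M_s$, and $\mathbf e_y$ elsewhere. For $\mathbf u=f(\mathbf x)$ and $\mathbf u'=f'(\mathbf x)$, we have $\mathbb EX=\Gamma$ and
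$$Y-X=mM_s-m=(\kappa-1)\Gamma.$$
Thus $\mathbb EY=\kappa\,\mathbb EX$, and the two noisy risks are equal. So $f$ is a noisy minimizer in $\{f,f'\}$, and its excess risk is $\Gamma$. $\square$

### Proof of Lemma 2

The slope bounds give $\ell(t)\ge1-t$ and $\ell(t)\ge\ell(0)-vt$. Hence $\ell\ge\ell_s$ and $\phi\le\phi_s$.

Let $d=\ell(u_y)$. Since $\ell_s(u_y)\le d$,
$$u_y\ge\ell_s^{-1}(d)=\max\{1-d,\;(M_s-d)/v\}.$$
As $G_s$ is nondecreasing,
$$\sum_{k\ne y}\eta_{\mathbf x,k}\,\phi(u_k)\le G_s(1-u_y)\le G_s(1-\ell_s^{-1}(d))=H_s(d).$$
For $\ell=\ell_s$, equality holds if we take $u_y=\ell_s^{-1}(d)$ and distribute the remaining mass greedily. This choice is measurable in $d$ and the noise vector.

The function $\phi_s(t)$ is jointly concave in $(s,t)$. Maximizing under a linear constraint shows that $G_s(\rho)$ is jointly concave in $(s,\rho)$. The argument of $G_s$ in the definition of $H_s$ is a minimum of affine functions of $(s,d)$. Since $G_s$ is nondecreasing in $\rho$, it follows that $H_s(d)$ is jointly concave. The same argument of $G_s$ is $1$-Lipschitz in $d$, and $G_s$ is $v$-Lipschitz by (4). $\square$

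### Proof of Theorem 2

Call $(s,d,d')$ *feasible* if $s\in[0,1]$, if $d,d'$ are measurable functions of $(\mathbf x,y)$ with values in $[0,M_s]$, and if
$$\mathbb Ed'\le\epsilon,\qquad\mathbb E[w_0d-H_s(d)]\le\mathbb E[(w_0-w_m)d'].\tag{11}$$
The choice $d=d'=0$ is always feasible.

**Step 1: $\Lambda(\epsilon)$ is the supremum of $\mathbb E[d-d']$ over feasible triples.** Fix $s$ and form the Lagrangian
$$J=\mu\epsilon+\mathbb E\big[(1-\lambda w_0)d+\lambda H_s(d)+(\lambda(w_0-w_m)-1-\mu)d'\big].$$
Its infimum over $\lambda,\mu\ge0$ is $\mathbb E[d-d']$ if (11) holds, and $-\infty$ otherwise.

We use the minimax theorem of Sion (1958). It permits exchanging a supremum over a compact convex set with an infimum over a convex set, if the function is concave and upper semicontinuous in the first variable and convex and lower semicontinuous in the second.

The pairs $(d,d')$ with values in $[0,M_s]$ form a weakly compact convex subset of $L^2(\mathcal D)^2$. By Lemma 2, $J$ is concave and norm continuous in $(d,d')$, hence weakly upper semicontinuous. It is affine in $(\lambda,\mu)$. So the theorem applies.

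For fixed $(\lambda,\mu)$, the supremum over $(d,d')$ can be taken pointwise. Indeed, the integrand is uniformly Lipschitz, so near-maximizers can be selected measurably from a finite grid. The result is the expression in braces in (5). Taking the supremum over $s$ completes this step.

**Step 2: the upper bound.** Choose $s$ with $M_s=\ell(0)$. Put $d=\ell(f^*_\eta(\mathbf x)_y)$ and $d'=\ell(f^*(\mathbf x)_y)$. By Lemma 2,
$$\mathbb E[w_0d-H_s(d)]\le N(f^*_\eta)\le N(f^*).$$
To prove feasibility, it suffices to show that, almost surely,
$$\sum_{k\ne y}\eta_{\mathbf x,k}\,\phi(f^*(\mathbf x)_k)\ge w_md'.\tag{12}$$
In cases (a) and (c), the right side is zero. In case (b), $\phi$ is concave, so $\phi(t)\ge t\phi(1)$. Thus $\sum_k\phi(u_k)\ge\phi(1)$ for every $\mathbf u\in\mathcal U$. Equivalently, $\sum_{k\ne y}\phi(u_k)\ge\ell(u_y)$, which gives (12). Step 1 now bounds the excess risk $\mathbb E[d-d']$ by $\Lambda(\epsilon)$.

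Without (a)–(c), inequality (9) gives (12) with $w_m/v$ in place of $w_m$. Step 1 holds verbatim with this replacement on the right side of (11). This proves the variant stated after the theorem.

**Step 3: the lower bound.** The class $\{\mathbf e_y\}$ attains the value zero. So consider a feasible triple with $\mathbb E[d-d']>0$, and use the loss $\ell_s$. Since $y$ is a function of $\mathbf x$, Lemma 2 gives a classifier $f$ with
$$\mathcal R(f)=\mathbb Ed,\qquad N(f)=\mathbb E[w_0d-H_s(d)].$$

If $\epsilon=0$, let $A$ be empty. Otherwise the absence of atoms lets us choose a set $A$ of probability $\mathbb Ed'/M_s$ on which $w_0-w_m$ is largest. That is, for some $\tau$, we have $w_0-w_m\ge\tau$ on $A$ and $w_0-w_m\le\tau$ outside $A$. Then $(w_0-w_m-\tau)(M_s\mathbf 1_A-d')\ge0$. In both cases,
$$\mathbb E[(w_0-w_m)M_s\mathbf 1_A]\ge\mathbb E[(w_0-w_m)d'].$$

Let $f'$ predict the vertex of the least likely wrong label on $A$, and $\mathbf e_y$ elsewhere. Then
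$$\mathcal R(f')=\mathbb Ed'\le\epsilon,\qquad N(f')=\mathbb E[(w_0-w_m)M_s\mathbf 1_A]\ge N(f).$$
In the class $\{f,f'\}$, the clean minimizer is $f'$, and $f$ is a noisy minimizer. The excess risk is $\mathbb E[d-d']$. Step 1 and case (b) of the upper bound finish the proof. $\square$

### Proof of Corollary 1

Fix $(\mathbf x,y)$ and let $\mathbf u=f^*_\eta(\mathbf x)$. Put
$$d=\ell(u_y),\qquad B=\sum_{k\ne y}\phi(u_k),\qquad d_1=\min\{d,m/K\}.$$
By (9), $B-d\le(v-1)d$. By Lemma 1 with $\mathbf u'=\mathbf e_y$, $B-d\le(v-1)m/K$. Hence $B\le d+(v-1)d_1$.

The integrand $n$ of $N(f^*_\eta)$ therefore satisfies
$$n\ge w_0d-w_1B\ge(w_0-vw_1)d_1+(w_0-w_1)(d-d_1)\ge(w_0-vw_1)d_1+\theta(d-d_1).$$
Rearranging,
$$d\le\frac n\theta+d_1\Big(1-\frac{w_0-vw_1}\theta\Big)\le\frac n\theta+\frac mK\Big(1-\frac{w_0-vw_1}\theta\Big)_+.$$
Take expectations and use $N(f^*_\eta)\le N(f^*)\le\mathcal R(f^*)$. This gives (6).

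For (7), take $\theta=a$. Since $w_1\le w_0-a$,
$$(a-w_0+vw_1)_+\le(v-1)(w_0-a).$$
The expectation of the right side is $(v-1)(c-a)$. $\square$

### Proof of Theorem 3

*Part 1.* In a realizable problem, (9) gives
$$0\ge N(f^*_\eta)\ge\mathbb E\big[(w_0-vw_1)\,\ell(f^*_\eta(\mathbf x)_y)\big].$$
If $w_0>vw_1$ almost surely, this forces $\mathcal R(f^*_\eta)=0$.

For the other direction, $H_{1/2}(1/2)=vw_1/2$. So the triple $s=1/2$, $d=\frac12\mathbf 1\{w_0\le vw_1\}$, $d'=0$ is feasible. Its value is $\frac12\Pr(w_0\le vw_1)$.

*Part 2, upper bound.* Consider a realizable problem with $D=\mathcal R(f^*_\eta)>0$. Let $t_k$ be the mass that $f^*_\eta(\mathbf x)$ gives to the wrong label of rank $k$, and let $b_k=\mathbb E\phi(t_k)$. Since $N(f^*_\eta)\le0$, we have $w_0D\le\sum_kw_kb_k$. Thus $b=\max_kb_k$ is positive. Put
$$B=\sum_kb_k,\qquad z=B/b\in[1,m].$$

The numbers $b_k/b$ lie in $[0,1]$ and sum to $z$. As the $w_k$ are sorted, $\sum_kw_kb_k\le bW(z)$. It follows that $\kappa_zD\le B$. By (9), $B\le vD$ and $B\le v$. Hence $\kappa_z\le v$ and $D\le v/\kappa_z$. Also $\kappa_z\ge w_0/w_1>1$.

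Apply Lemma 1 with $\mathbf u=f^*_\eta(\mathbf x)$ and $\mathbf u'=\mathbf e_y$. Here $r\ge t_k$ for every $k$, so $\mathbb Er\ge b/v$. Therefore
$$(\kappa_z-1)D\le B-D\le(v-1)\Big(1-\frac B{zv}\Big)\le(v-1)\Big(1-\frac{\kappa_zD}{zv}\Big).$$
This bounds $D$ by the middle term of (3). The first term can be omitted because $\kappa_z\le v$. So $D\le\Gamma(v,\kappa_z,z)$.

*Part 2, lower bound.* The set of admissible $z$ is compact and contains $1$, so the maximum exists. For any admissible $z$, apply Lemma 3 with $\kappa=\kappa_z$. Let $f$ give mass $t_0$ to $y$ and mass $t_k$ to the wrong label of rank $k$. Then
$$\mathcal R(f)=D=\Gamma(v,\kappa_z,z),\qquad N(f)\le w_0D-bW(z)=0.$$
The class $\{f,\mathbf e_y\}$ attains this value. $\square$

### Proof of Proposition 1

If $\Lambda(\epsilon)=0$, use the class $\{\mathbf e_y\}$. Assume now that $\Lambda(\epsilon)>0$.

There is a feasible triple with $s=1/2$ for which the second inequality in (11) is strict. If $\Pr(w_0<vw_1)>0$, take $d=\frac12\mathbf 1\{w_0<vw_1\}$ and $d'=0$. Otherwise $\epsilon>0$ and $w_0>w_m$ almost surely, and we take $d=0$ and $d'=\min\{\epsilon,1\}$.

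Mix a nearly optimal triple with a small positive weight of this one. By the joint concavity in Lemma 2, the result is feasible and its second inequality is strict. It has $0<s<1$, and its value is positive and arbitrarily close to $\Lambda(\epsilon)$. Step 3 in the proof of Theorem 2 then gives $f,f'$ with $N(f)<N(f')$ and $\mathcal R(f)>\mathcal R(f')$.

Extend $\ell_s$ to $\mathbb R$ by its defining formula, and convolve it with a narrow symmetric smooth probability density of compact support. The new loss is smooth and convex, and it agrees with $\ell_s$ near $0$ and $1$. Its extreme slopes are therefore exactly $-v$ and $-1$. The risk $\mathcal R(f')$ is unchanged, since $f'$ predicts only vertices. As the width tends to zero, the losses converge uniformly. So both strict inequalities persist and the excess risk converges.

For Theorem 1, use the distribution from its equality cases. Theorems 1 and 2 give $\Lambda(v)=\Gamma$ for that distribution, and the argument applies with $\epsilon=v$. $\square$

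### Proof of Theorem 4

Write $M=\ell(0)$, $S(\mathbf u)=\sum_k\ell(u_k)$ and $\Omega=\max S-\min S$.

**Step 1: $\omega_K/8\le\Omega\le2\omega_K$.** We have $S(\mathbf u)=mM+\sum_kh(u_k)$ and $h(0)=h(1)=0$. The maximum in the definition of $\omega_K$ is nonnegative, and the minimum is nonpositive. Since $\sum_k\max\{u_k,1/K\}\le2$, we get $\Omega\le2\omega_K$.

For the other direction, let $[-\Omega_-,\Omega_+]$ be the range of $\sum_kh(u_k)$. It contains $0$, and $\Omega_-+\Omega_+=\Omega$. Because $K\ge3$, we may use probability vectors with three entries, padded with zeros. For $t\le1/2$,
$$2h(t)-h(2t)=[2h(t)+h(1-2t)]-[h(2t)+h(1-2t)]\le\Omega.$$
For $t\ge1/2$,
$$2h(t)-h(2t-1)=2[h(t)+h(1-t)]-[2h(1-t)+h(2t-1)]\le\Omega+\Omega_+.$$
At a maximizer of $h$, the relevant left side is at least $\max h$. Hence $\max h\le\Omega+\Omega_+$. The same argument for $-h$ gives $-\min h\le\Omega+\Omega_-$.

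Fix $t\in(0,1]$ and let $j=\min\{\lfloor1/t\rfloor,m\}\ge1$. The vector with $j$ entries equal to $t$ and one entry equal to $1-jt$ gives
$$-\Omega_-\le jh(t)+h(1-jt)\le\Omega_+.$$
With the bounds on $h$, this yields $j|h(t)|\le2\Omega$. Moreover, $j\max\{t,1/K\}\ge j/(j+1)\ge1/2$. Thus $|h(t)|\le4\Omega\max\{t,1/K\}$, and so $\omega_K\le8\Omega$.

**Step 2: the upper bound.** Under symmetric noise,
$$\mathcal R^\eta(f)=\frac\eta m\big[(\kappa-1)\mathcal R(f)+\mathbb ES(f(\mathbf x))\big].\tag{13}$$
Hence $\mathcal E(\ell)\le\min\{M,\Omega/(\kappa-1)\}$, and Step 1 applies.

**Step 3: the lower bound.** If $\Omega=0$, then $\omega_K=0$ and there is nothing to prove. Otherwise, let $\mathbf u$ minimize $S$ and let $\mathbf u'$ maximize $S$. Permuting coordinates does not change $S$. Define $f$ and $f'$ on three instances with the same label $y$:

- At $\mathbf x_1$, let $f$ be a permutation of $\mathbf u$ with its smallest entry at $y$. Let $f'$ be a permutation of $\mathbf u'$ with its largest entry at $y$.
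- At $\mathbf x_2$, do the same with "smallest" and "largest" exchanged.
- At $\mathbf x_3$, let $f$ be a wrong vertex and let $f'=\mathbf e_y$.

A smallest entry is at most $1/K$, and a largest entry is at least $1/K$. So $\ell(f_y)-\ell(f'_y)$ is nonnegative at $\mathbf x_1$ and nonpositive at $\mathbf x_2$. Give $\mathbf x_3$ probability $\pi>0$. Divide the remaining probability between $\mathbf x_1$ and $\mathbf x_2$ so that their contributions to this difference cancel. Then
$$\mathcal R(f)-\mathcal R(f')=\pi M,\qquad\mathbb E[S(f')-S(f)]=(1-\pi)\Omega.$$
By (13), $f$ is the unique noisy minimizer in $\{f,f'\}$ whenever $(\kappa-1)\pi M<(1-\pi)\Omega$. Taking the supremum over such $\pi$ and using Step 1,
$$\mathcal E(\ell)\ge\Big(\frac1M+\frac{\kappa-1}\Omega\Big)^{-1}\ge\Big(\frac1M+\frac{8(\kappa-1)}{\omega_K}\Big)^{-1}\ge\frac19\min\Big\{M,\frac{\omega_K}{\kappa-1}\Big\}.\qquad\square$$
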